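\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Fisher-Darmois-Koopman-Pitman Theorem for Best Unbiased Estimators in Holonomic and Power-Law Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which parametric families admit best (uniformly minimum variance) unbiased estimators from an i.i.d.\ sample. We treat holonomic families: positive real-analytic densities on a common connected open set that solve a linear differential system with coefficients rational in $k$ parameters. Student, skew-normal and finite normal mixture families are examples. We prove that such a family has a complete sufficient statistic at a sample size $n\ge k+1$ only if it is exponential, and that $k+1$ is optimal. For $n\ge 3k+1$, every best unbiased estimator is, locally and off a null set, a function of at most $k$ sums over the sample. For regular first-order families and large $n$, a non-constant best unbiased estimator exists if and only if the family is closed under small exponential tilts in some direction. Power-law families with analytic densities have none once $n$ passes an explicit bound. Discrete power-law families behave differently. If the support is in general position, and is finite or has few limit points, a non-constant sample mean is best unbiased for every $n$ if and only if the exponent is irrational.
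\end{abstract}

\begin{IEEEkeywords}
Completeness, Cram\'er-Rao bounds, Fisher-Darmois-Koopman-Pitman theorem, holonomic family, power-law family, Rao-Blackwell theorem.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{et} $X_1^n=(X_1,\dots,X_n)$ be an independent and identically distributed (i.i.d.) sample from an unknown member of a family $\Pi=\{p_\theta:\theta\in\Theta\}$ with common support $\Sp$. A statistic $T$ of finite variance is \emph{best unbiased} if no other finite-variance unbiased estimator of $\E_\theta[T]$ has a smaller variance at any $\theta$. The usual way to obtain one is to condition on a complete sufficient statistic, following Rao, Blackwell, Lehmann and Scheff\'e \cite{LC}. This works for an exponential family
\begin{equation}\label{eq:exp}
p_\theta(x)=Z(\theta)\exp\big[h(x)+w(\theta)^\top f(x)\big]
\end{equation}
whenever $w(\Theta)$ has an interior point.

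Other parametric examples with a fixed support are scarce. It is tempting to explain this by the Fisher-Darmois-Koopman-Pitman theorem \cite{Fisher,Darmois,Koopman,Pitman}, according to which only exponential families have smooth sufficient statistics of bounded dimension. The explanation fails for two reasons. First, a complete sufficient statistic need not have bounded dimension. Mattner \cite{Mattner} showed that the whole order statistic is complete in smooth parametric models that are generic in a suitable sense. Second, a best unbiased estimator need not come from a complete sufficient statistic \cite{Bond83}. For instance, the tapered power-law family
\begin{equation}\label{eq:taper}
p_\theta(x)\propto (x+\sigma)^{-\lambda}e^{-\kappa x},\qquad x>0,\quad \theta=(\sigma,\lambda,\kappa)\in(0,\infty)^3,
\end{equation}
is not exponential, yet its sample mean is best unbiased.

Gayen and Kumar \cite{GK} sought a Rao-Blackwell theory for the \emph{power-law families}
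\begin{equation}\label{eq:power}
p_\theta(x)=Z(\theta)\big[h(x)+w(\theta)^\top f(x)\big]^{\beta},\qquad \beta=\frac1{\alpha-1},\quad f=(f_1,\dots,f_s)^\top,
\end{equation}
which include the Student distributions. These families have a fixed number of sufficient statistics once the log-likelihood is replaced by the likelihood function of Jones et al.\ \cite{Jones}. Gayen and Kumar derived from this a Rao-Blackwell theorem, and proposed a variance bound in which the asymptotic variance of the Jones et al.\ estimator replaces the inverse Fisher information. Singh, Sahoo and Hazra \cite{SSH} added a matching notion of completeness. In both works, means and variances are taken under a deformed joint law, in which the observations are in general no longer i.i.d.\ from $p_\theta$. This leaves open which best unbiased estimators exist under the law of the sample itself.

The general structure of best unbiased estimators was studied by Rao \cite{Rao} and Bahadur \cite{Bahadur}; see also \cite{KMs}. For continuous parametric families without a complete sufficient statistic, the explicit results we know of are of two kinds. Kagan and Palamodov \cite{KP} and Unni \cite{Unni}, building on Wijsman \cite{Wijsman}, treated exponential families whose natural parameters obey polynomial constraints. Bondesson \cite{Bond75} and Kagan and Malinovsky \cite{KMn} treated location families and other families with ancillary statistics. The first method starts from a sufficient statistic of bounded dimension and the second from an ancillary one. For (\ref{eq:taper}), (\ref{eq:power}) or a finite mixture, neither is available in a useful form in general.

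We use a different feature of these families. Their densities solve linear differential equations in $x$ whose coefficients are rational in finitely many parameters, say $k$. We call such families \emph{holonomic}, and we assume that their densities are positive and analytic on a connected open set. A dimension count then produces many unbiased estimators of zero, and orthogonality to them is a system of differential equations. We show that this system reduces to vector fields, and that the product form of the likelihood forces the invariants of these fields to be sums.

The contributions of the paper are as follows.
\begin{itemize}
\item[(i)] A holonomic family with a boundedly complete sufficient statistic at one sample size $n\ge k+1$ is exponential. The bound $k+1$ is optimal.
\item[(ii)] For $n\ge3k+1$, all best unbiased estimators of a holonomic family are, locally and off a null set, functions of at most $k$ sums $\sum_i f_a(X_i)$. No smoothness is required of the estimators.
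\item[(iii)] For large $n$ we identify the sums in regular first-order families and in univariate normal mixtures. They are the directions in which the family can be exponentially tilted.
\item[(iv)] A power-law family (\ref{eq:power}) with analytic $h$ and $f$ on a connected open set has no non-constant best unbiased estimator for $n\ge3s+2$. For the Student location-scale family this holds for $n\ge3$.
\item[(v)] For discrete power-law families, under two conditions on the support, a non-constant sample mean is best unbiased for all $n$ exactly when $\alpha$ is irrational. The variance bound proposed in \cite{GK} then holds for i.i.d.\ samples and is attained.
\end{itemize}

Section \ref{sec:hol} introduces holonomic families and the differential equations. Section \ref{sec:fdkp} proves (i) and (ii), Section \ref{sec:sums} proves (iii), and Section \ref{sec:power} proves (iv) and (v). Section \ref{sec:end} contains concluding remarks. The longer proofs are in the Appendix.

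\section{Holonomic families and unbiased estimators of zero}\label{sec:hol}
Except in Section \ref{sec:discrete}, $\Sp$ is a connected open subset of $\R^d$ and every $p_\theta$ is a positive analytic Lebesgue density on $\Sp$. Analytic means real-analytic. The zero set of a non-zero analytic function on $\Sp^n$ is a closed null set. We write $L_\theta=\prod_{i=1}^n p_\theta(x_i)$.

Given a map $w:\Theta\to\R^l$, let $H(e)$ be the dimension of the space of functions $\theta\mapsto q(w(\theta))$, where $q$ is a polynomial of degree at most $e$. We have $H(e)=O(e^k)$ if $l=k$, and more generally if $w(\Theta)$ lies in an algebraic set of dimension $k$.

\begin{definition}\label{def:hol}
Let $k\ge1$. The family $\Pi$ is \emph{$k$-holonomic} if there are a map $w$ with $H(e)=O(e^k)$ and analytic functions $Y_\theta:\Sp\to\R^\rho$, with first component $p_\theta$, such that
\begin{equation}\label{eq:hol}
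D(x,w(\theta))\,\partial_\mu Y_\theta(x)=N_\mu(x,w(\theta))\,Y_\theta(x),\qquad \mu=1,\dots,d.
\end{equation}
Here the scalar $D$ and the entries of the $\rho\times\rho$ matrices $N_\mu$ are polynomials in $w$, of degree at most $\delta$, whose coefficients are analytic in $x$. We require $D(\cdot,w(\theta))\not\equiv0$ for every $\theta$.
\end{definition}

The name follows its use in statistical computing \cite{Nak}. The definition imposes no structure on $\Theta$ or on the normalizing constants.

\begin{example}
\begin{itemize}
\item[(i)] If $h$ and $f=(f_1,\dots,f_s)^\top$ are analytic, then (\ref{eq:exp}) and (\ref{eq:power}) are $s$-holonomic with $\rho=1$. For (\ref{eq:power}), take $D=h+w^\top f$ and $N_\mu=\beta\,\partial_\mu D$.
\item[(ii)] The family (\ref{eq:taper}), and the Student family with unknown location, scale and degrees of freedom, are $3$-holonomic with $\rho=1$.
\item[(iii)] The skew-normal family $2\sigma^{-1}\phi(z)\Phi(az)$, $z=(x-\mu)/\sigma$, is $3$-holonomic. The second component of $Y_\theta$ is $\phi(z)\phi(az)$. Bessel's equation shows similarly that the non-central chi-square and generalized hyperbolic families are holonomic.
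\item[(iv)] Mixtures of $M$ members of a $k$-holonomic family are $Mk$-holonomic. One stacks the mixture density on top of the $M$ weighted vectors $Y$.
\end{itemize}
\end{example}

A statistic of finite variance is best unbiased if and only if it is uncorrelated, at every $\theta$, with every finite-variance unbiased estimator of zero \cite[Ch.~2, Th.~1.7]{LC}. In particular, a best unbiased $T$ is locally integrable and satisfies
\begin{equation}\label{eq:orth}
\E_\theta[TU]=0\ \text{ for all }\theta,\quad\text{whenever } U\in C_c^\infty(\Sp^n)\text{ and }\E_\theta[U]=0\text{ for all }\theta .
\end{equation}

Let $K_n$ be the field of quotients of analytic functions on $\Sp^n$, and let $\cD_n$ be the ring of linear differential operators with coefficients in $K_n$. Define the left ideals
\[
\cI_n=\{P\in\cD_n: P(L_\theta)=0\text{ for all }\theta\},\qquad \cJ_n=\sum_{\theta}\cI_n\circ L_\theta,
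\]
where $P\circ L_\theta$ is the operator $T\mapsto P(L_\theta T)$. The next proposition is Wijsman's device \cite{Wijsman} with variable coefficients.

\begin{proposition}\label{prop:pde}
Let $T$ be locally integrable and satisfy (\ref{eq:orth}). Let $m\le n$, and let operators in $\cD_m$ act on any $m$ of the observations. If $P\in\cI_m$ has analytic coefficients, then $P(L_\theta T)=0$ as a distribution on $\Sp^n$. For each $Q\in\cJ_m$ there is a non-zero analytic function $b$ on $\Sp^m$, not depending on $T$, such that $bQ$ has analytic coefficients and $(bQ)T=0$.
\end{proposition}
\begin{IEEEproof}
Let $P^t$ be the formal adjoint of $P$ and let $\varphi\in C_c^\infty(\Sp^n)$. Then $U=P^t\varphi$ has mean $\int\varphi\,P(L_\theta)=0$. By (\ref{eq:orth}), $\int L_\theta T\,P^t\varphi=0$, which is the first claim. For the second, write $Q$ as a finite sum of operators $P\circ L_\theta$ and let $b$ be a common denominator of the coefficients of these $P$.
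\end{IEEEproof}

Let $\cF_n$ be the $K_n$-space of vector fields that belong to $\cJ_n$. Let $W_n$ be the $K_n$-space of one-forms that vanish on $\cF_n$, and put $r_n=\dim W_n$.

\begin{proposition}\label{prop:fields}
If $\Pi$ is $k$-holonomic, then $\cJ_n=\cD_n\cF_n$ and $r_n\le k$ for every $n$.
\end{proposition}
\begin{IEEEproof}
See Appendix A.1.
\end{IEEEproof}

So all the equations of Proposition \ref{prop:pde} follow from first-order ones, and they leave at most $k$ free directions. The next result shows that these directions are additive over the sample.

\begin{proposition}\label{prop:sums}
Let $\Pi$ be $k$-holonomic and let $m_1\ge2k$. There are an integer $m$ with $m_1<m\le m_1+k+1$ and closed one-forms $\omega_1,\dots,\omega_r$ with coefficients in $K_1$, where $r=r_m\le k$, such that the following hold.
\begin{itemize}
\item[(a)] The forms $\sum_{i=1}^m\omega_a(x_i)$ are a basis of $W_m$. The forms $\sum_{i=1}^k\omega_a(x_i)$ are already linearly independent, and $r_n\le r$ for $n\ge m$.
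\item[(b)] If $g$ is an analytic primitive of some $\omega_a$ on a ball $B\subset\Sp$, then every $P\in\cI_m$ annihilates $\prod_{i=1}^m e^{cg(x_i)}p_\theta(x_i)$ on $B^m$, for all $c\in\R$ and all $\theta$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
See Appendix A.2.
\end{IEEEproof}

\begin{remark}\label{rem:det}
Determinants give explicit elements of $\cI_m$. Let $Q_1,\dots,Q_q$ be scalar- or vector-valued differential operators on $\Sp$ with analytic coefficients, and let $Q_j^\mu$ denote their components. Put $\Delta=\det[Q_j^{\mu_i}(x_i)]_{i,j}$, where the $i$th row acts on $x_i$. Then
\[
\Delta\Big(\prod_i u(x_i)\Big)=\det\big[(Q_j^{\mu_i}u)(x_i)\big]_{i,j}.
\]
This vanishes on $B^q$ for all choices of the $\mu_i$ if and only if $Q_1u,\dots,Q_qu$ are linearly dependent on $B$. Suppose that $q\le m$ and that the $Q_jp_\theta$ are dependent for every $\theta$. Then $\Delta\in\cI_m$, and Proposition \ref{prop:sums}(b) shows that the $Q_j(e^{cg}p_\theta)$ are dependent on $B$.
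\end{remark}

\section{Fisher-Darmois-Koopman-Pitman theorem for best unbiased estimators}\label{sec:fdkp}
Our first theorem has the conclusion of the classical one. Its hypothesis is completeness, with no condition on the dimension or the smoothness of the statistic.

\begin{theorem}\label{thm:complete}
Let $\Pi$ be $k$-holonomic. If a boundedly complete sufficient statistic exists for some sample size $n\ge k+1$, then $\Pi$ has the form (\ref{eq:exp}) with at most $k$ functions $f_a$.
\end{theorem}
\begin{IEEEproof}
Let $V$ be such a statistic and let $U$ be as in (\ref{eq:orth}). The conditional expectation $\E[U\mid V]$ is bounded, free of $\theta$ and of mean zero, so it vanishes. Fix $\theta_0$. By the factorization theorem, $T=\log(L_\theta/L_{\theta_0})$ is almost everywhere a function of $V$. Since $T$ is bounded on the support of $U$, it satisfies (\ref{eq:orth}). By Proposition \ref{prop:pde}, $\cF_n$ annihilates $T$, that is, $dT\in W_n$.

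Suppose that $k+1$ of the functions $\log(p_\theta/p_{\theta_0})$, say $g_1,\dots,g_{k+1}$, are linearly independent modulo constants. Their gradients are then independent. Hence there are points $z_j$ and indices $\mu_j$, $1\le j\le k+1$, with $\det[\partial_{\mu_j}g_a(z_j)]\ne0$. The differentials of the sums $\sum_i g_a(x_i)$ are independent at any sample that begins with $z_1,\dots,z_{k+1}$. They are therefore independent over $K_n$. This gives $r_n\ge k+1$, contrary to Proposition \ref{prop:fields}.
\end{IEEEproof}

\begin{example}\label{ex:sharp}
The bound $k+1$ cannot be lowered. Consider the $k$-holonomic family
\[
p_\theta(x)\propto(1+\theta_1x+\dots+\theta_kx^k)^{-1},\qquad 0<x<1,\quad \textstyle\sum_j|\theta_j|<1 .
\]
It contains the densities proportional to $\prod_{j\le k}(1-z_jx)^{-1}$ for small $z$. It is not exponential, since the functions $\log(1-z_1x)$ span an infinite-dimensional space. Let $n\le k$ and let $U$ be a symmetric unbiased estimator of zero. Cauchy's identity for the Schur polynomials \cite[I.(4.3)]{Mac} reads $\prod_{i,j}(1-x_iz_j)^{-1}=\sum_\lambda s_\lambda(x)s_\lambda(z)$, where $\lambda$ has at most $n$ parts. The $s_\lambda(z)$ are linearly independent, so $\int Us_\lambda\,dx=0$ for every such $\lambda$. Thus $U$ is orthogonal to all symmetric polynomials, and $U=0$. The order statistic is therefore complete for $n\le k$.
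\end{example}

We say that $T$ is \emph{locally a function of} $V$ if there is an open set of full measure in $\Sp^n$, each point of which has a neighborhood where $T$ equals a measurable function of $V$ almost everywhere. The main result is the following.

\begin{theorem}\label{thm:main}
Let $\Pi$ be $k$-holonomic. There are $r\le k$ analytic functions $f_1,\dots,f_r$, defined on an open subset of $\Sp$ of full measure, with the following property. For every $n\ge3k+1$, every best unbiased estimator is locally a function of
\[
\Big(\sum_{i=1}^nf_1(X_i),\dots,\sum_{i=1}^nf_r(X_i)\Big).
\]
\end{theorem}
\begin{IEEEproof}
Apply Proposition \ref{prop:sums} with $m_1=2k$, so that $m\le3k+1$. Up to a null set, the set on which the $\omega_a$ are analytic is a countable disjoint union of open cubes. Choose a primitive $f_a$ of $\omega_a$ on each cube.

Let $n\ge m$ and $\Omega_a=\sum_{i\le n}\omega_a(x_i)$. The sums of the first $k$ terms are independent. Hence the vector fields on which all $\Omega_a$ vanish have a basis $v_1,\dots,v_{nd-r}$ in which each field involves only $x_1,\dots,x_k$ and at most one further observation. By Proposition \ref{prop:sums}(a), each $v_j$ lies in $\cF_m$, written in a suitable set of $m$ observations.

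Let $T$ be best unbiased. By Proposition \ref{prop:pde}, $v_jT=0$ for all $j$ outside the zero set of a non-zero analytic function. After enlarging this zero set, we may assume that the $v_j$ are analytic and pointwise independent outside it, and likewise the $\Omega_a$. Near a remaining point, complete the $r$ sums to a system of coordinates. The $v_j$ span the directions of the other $nd-r$ coordinates. So the distributional derivatives of $T$ in those coordinates vanish, and $T$ is a function of the $r$ sums on a coordinate box.
\end{IEEEproof}

\begin{remark}\label{rem:any}
The proof works for any $m_1\ge2k$. For $n\ge m$, best unbiased estimators are locally functions of the sums of primitives of the forms $\omega_a$ given by Proposition \ref{prop:sums}.
\end{remark}

\section{Identification of the sums}\label{sec:sums}
Call $g:\Sp\to\R$ an \emph{exponential direction} of $\Pi$ if, for every $\theta$ and all sufficiently small $c$, the function $e^{cg}p_\theta$ is proportional to a member of $\Pi$. Such tilts are known to produce best unbiased estimators. The following is a case of an observation of Bondesson \cite{Bond83}.

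\begin{proposition}\label{prop:tilt}
Let $g:\Sp\to\R^r$. Suppose that, for every $\theta$, $e^{c^\top g}p_\theta$ is proportional to a member of $\Pi$ for all $c$ near $0$. Then every finite-variance function of $V=\sum_ig(X_i)$ is best unbiased.
\end{proposition}
\begin{IEEEproof}
If $U$ is an unbiased estimator of zero, then $\E_\theta[Ue^{c^\top V}]$ converges absolutely and vanishes for $c$ near $0$. Uniqueness of the Laplace transform gives $\E_\theta[U\mid V]=0$.
\end{IEEEproof}

We prove a converse for the following class. Write $\psi_\theta=\nabla_x\log p_\theta$.

\begin{definition}
A $k$-holonomic family is of \emph{first order} if $\rho=1$ and $D(x,w(\theta))\neq0$ for all $x$ and $\theta$. Such a family is \emph{regular} if $\Theta$ is open in $\R^k$, $w$ is smooth, and for every $\theta$ the $k$ functions $\partial\psi_\theta/\partial\theta_j$ are linearly independent on $\Sp$.
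\end{definition}

The last condition says that the $k$ parameter scores are independent modulo constants, as they are when the Fisher information is non-singular. For a first-order family, let $\cQ$ be the real span of the vector-valued operators
\[
Q_\theta=D(\cdot,w(\theta))\nabla-N(\cdot,w(\theta)),\qquad\theta\in\Theta .
\]
This space is finite-dimensional, and $Q_\theta p_\theta=0$. It lets us pass from locally constant estimators to constant ones.

\begin{lemma}\label{lem:const}
Let $\Pi$ be of first order. Suppose that $r_M=0$ for some $M\ge\dim\cQ-1$. Then every best unbiased estimator based on $n\ge M+1$ observations is almost everywhere constant.
\end{lemma}
\begin{IEEEproof}
See Appendix B.1.
\end{IEEEproof}

\begin{theorem}\label{thm:first}
Let $\Pi$ be a regular first-order family. Its exponential directions form a vector space, which has a basis $g_1,\dots,g_r$ modulo constants with $0\le r\le k$. Put $V=(\sum_ig_a(X_i))_{a\le r}$. There is an $n_0$ such that the following hold for $n\ge n_0$.
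\begin{itemize}
\item[(a)] Every finite-variance function of $V$ is best unbiased.
\item[(b)] Every best unbiased estimator is locally a function of $V$.
\item[(c)] A non-constant best unbiased estimator exists if and only if $r\ge1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix B.2.
\end{IEEEproof}

The proof also gives a practical test. An analytic $g$ is an exponential direction if and only if
\begin{equation}\label{eq:test}
\nabla g\in\operatorname{span}\{\partial\psi_\theta/\partial\theta_j:1\le j\le k\}\quad\text{for every }\theta .
\end{equation}

\begin{example}
For (\ref{eq:taper}), the space in (\ref{eq:test}) is spanned by $1$, $(x+\sigma)^{-1}$ and $(x+\sigma)^{-2}$. Only constants lie in it for all $\sigma$. So for large $n$, every best unbiased estimator is locally a function of the sample mean.

For the Student family with unknown location $\mu$, scale $\sigma$ and degrees of freedom $\nu$, the space consists of rational functions that vanish at infinity and have poles only at $\mu\pm i\sigma\sqrt\nu$. Only zero lies in it for all $\mu$. So for large $n$, no non-constant function of $(\mu,\sigma,\nu)$ has a best unbiased estimator.
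\end{example}

The sums can also be identified in families that are not of first order.

\begin{theorem}\label{thm:mix}
Let $\Pi$ consist of all mixtures of $M$ normal densities on $\R$, with unknown weights, means and variances. Every finite-variance function of $(\sum X_i,\sum X_i^2)$ is best unbiased. For all sufficiently large $n$, every best unbiased estimator is locally a function of this pair.
\end{theorem}
\begin{IEEEproof}
See Appendix B.3.
\end{IEEEproof}

\section{Best unbiased estimators for power-law families}\label{sec:power}
We now return to (\ref{eq:power}), where $\alpha\ne1$ is any real number and the bracket is positive on $\Sp$. These are the $\mathbb M^{(\alpha)}$-families of \cite{GK}. The $\mathbb B^{(\alpha)}$-families of that paper have the same form, with one extra function $f_{s+1}\equiv1$.

\subsection{Families with a density}
\begin{theorem}\label{thm:cont}
Let $h,f_1,\dots,f_s$ be analytic on a connected open set $\Sp\subset\R^d$, with $s\ge1$. Every best unbiased estimator for the family (\ref{eq:power}) is almost everywhere constant in each of the following cases.
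\begin{itemize}
\item[(a)] $n\ge3s+2$, with $w$ arbitrary.
\item[(b)] $n\ge s+2$, the functions $h,f_1,\dots,f_s$ are linearly independent, and $w(\Theta)$ has an interior point.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix C.1.
\end{IEEEproof}

By Example \ref{ex:sharp}, the conclusion of (b) can fail for $n=s$.

\begin{example}
The Student location-scale family with known $\nu>0$ has $\beta=-(\nu+1)/2$, $h=x^2$, $f=(1,x)^\top$ and $w=(\nu\sigma^2+\mu^2,-2\mu)^\top$. Here (\ref{eq:residue}) in Appendix C.1 shows that, for $n\ge3$, a best unbiased estimator is locally constant wherever the observations are distinct. Being unique, it is also symmetric, and so it is constant. Thus no non-constant function of $(\mu,\sigma)$ has a best unbiased estimator from three or more observations.
\end{example}

\subsection{Discrete families}\label{sec:discrete}
Now let $\Sp$ be finite or countable. Let $p_\theta$ be the mass function (\ref{eq:power}) with $w(\theta)=\theta$, where $\Theta$ is a non-empty open subset of $\R^s$ and $s\ge1$. Put $\varphi=(h,f_1,\dots,f_s)^\top$. We make two assumptions.
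\begin{itemize}
\item[(G)] $\Sp$ has at least $s+2$ points, and any $s+1$ of the vectors $\varphi(x)$ are linearly independent.
\item[(C)] The set of directions $\varphi(x)/|\varphi(x)|$ has countable closure.
\end{itemize}
Condition (C) is automatic when $\Sp$ is finite.

\begin{theorem}\label{thm:disc}
Assume (G) and (C).
\begin{itemize}
\item[(a)] If none of $\beta,2\beta,\dots,n\beta$ is an integer, the empirical distribution of $X_1^n$ is complete and sufficient. Every symmetric statistic of finite variance is then best unbiased. For irrational $\alpha$ this holds for every $n$.
\item[(b)] If $\alpha$ is rational and $g$ is non-constant with finite variance, then for all sufficiently large $n$ the mean $\bar g=\frac1n\sum_i g(X_i)$ is not best unbiased.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix C.2.
\end{IEEEproof}

Let $s=1$ and $u_\theta=\partial_\theta\log p_\theta$. The Fisher information is $I(\theta)=\Var_\theta[u_\theta]$. The quantity that replaces it in \cite{GK}, computed here for $p_\theta$ instead of the deformed law, is
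\[
I_\alpha(\theta)=\frac{\Cov_\theta[u_\theta,\,p_\theta^{\alpha-1}u_\theta]^2}{\Var_\theta[p_\theta^{\alpha-1}u_\theta]} .
\]

\begin{corollary}\label{cor:cr}
Assume (G) and (C). Let $s=1$ and $h\equiv1$, let $f$ have finite variance, and let $\alpha$ be irrational. Every unbiased estimator $T$ of $\tau(\theta)=\E_\theta[f]$ from $n$ i.i.d.\ observations satisfies
\[
\Var_\theta[T]\ge\frac{\tau'(\theta)^2}{n\,I_\alpha(\theta)},
\]
and $\bar f$ attains the bound. Moreover, $I_\alpha(\theta)<I(\theta)$ for $\theta\ne0$.
\end{corollary}
\begin{IEEEproof}
The function $p_\theta^{\alpha-1}u_\theta=\beta\,\partial_\theta p_\theta^{\alpha-1}$ has the form $a+bf$. The score $u_\theta$ is bounded (see Appendix C.2), and $\Cov_\theta[u_\theta,f]=\tau'(\theta)$. Hence $b\tau'(\theta)=\E_\theta[p_\theta^{\alpha-1}u_\theta^2]>0$ and $I_\alpha=\tau'^2/\Var_\theta[f]$. The bound thus equals $\Var_\theta[\bar f]$, and Theorem \ref{thm:disc}(a) applies. By the Cauchy-Schwarz inequality $I_\alpha\le I$, with equality only if $f/(1+\theta f)$ is affine in $f$. As $f$ takes at least three values, this forces $\theta=0$.
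\end{IEEEproof}

\begin{example}
The Zipf-Mandelbrot family $p_\theta(x)\propto(1+\theta x)^{-\lambda}$, $x=0,1,2,\dots$, with $\theta>0$ and known $\lambda>3$, satisfies (G) and (C). Its sample mean is best unbiased for every $n$ if and only if $\lambda$ is irrational. In that case every unbiased estimator of the mean misses the Cram\'er-Rao bound by at least the factor $I/I_\alpha>1$, for all $n$. Earlier examples of best unbiased estimators that are asymptotically inefficient appear in \cite{Portnoy,Pfanzagl,Mattner}.
\end{example}

\section{Summary and concluding remarks}\label{sec:end}
Among holonomic families, and for $n\ge k+1$, the Lehmann-Scheff\'e method applies only to exponential families. For $n\ge3k+1$, any best unbiased estimator, however obtained, depends locally on at most $k$ sums. For large $n$, these sums are the exponential directions in regular first-order families and in univariate normal mixtures.

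For power-law families this shows what remains of the deformed theory of \cite{GK} under i.i.d.\ sampling. With an analytic density, no non-trivial best unbiased estimator survives beyond a sample size linear in $s$. On the discrete supports of Section \ref{sec:discrete} with irrational $\alpha$, every symmetric statistic of finite variance is best unbiased, and in the setting of Corollary \ref{cor:cr} the proposed bound is exact.

The results have some limits. The descriptions by sums are local, and we have not shown that the local functions fit together into a single function. The completeness and non-existence statements are global. We do not claim that $3k+1$ is optimal. Parameter-dependent supports and non-holonomic densities are not treated. Finally, the discrete dichotomy concerns exact unbiasedness and says nothing about estimators with a small bias.

\appendix
\section*{A. Proofs for Section \ref{sec:hol}}

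\begin{IEEEproof}[A.1. Proof of Proposition \ref{prop:fields}]
Step 1 is a count of the kind used for D-finite functions \cite{Lip}. Step 2 is a formal version of Rao's observation \cite{Rao} that products of best unbiased estimators tend to be best unbiased. Step 3 is modeled on Cartier's theorem that group schemes in characteristic zero are reduced \cite[Sec.~11.4]{Wat}.

We drop the index $n$. Dimensions are over $K$, acting on the left. A superscript $\le e$ denotes the operators of order at most $e$.

\emph{Step 1.} Repeated differentiation of (\ref{eq:hol}) gives, for a multi-index $\gamma$ of length $j$,
\[
D(x,w(\theta))^{2j}\,\partial^\gamma p_\theta(x)=\sum_{a=1}^\rho q_{\gamma,a}(x,w(\theta))\,Y_{\theta,a}(x),
\]
where $q_{\gamma,a}$ is a polynomial of degree at most $2j\delta$ in $w$ with analytic coefficients. The space $\cD^{\le e}/\cI^{\le e}$ is isomorphic to the span of the maps $\theta\mapsto\partial^\gamma L_\theta\in K$, $|\gamma|\le e$. Multiply these maps by $\prod_iD(x_i,w(\theta))^{2e}$, which is non-zero in $K$ for each $\theta$. The results lie in the span of the maps $\theta\mapsto q(w(\theta))\prod_iY_{\theta,a_i}(x_i)$ with $\deg q\le2ne\delta$. Composition with a fixed $L_\theta$ embeds $\cI^{\le e}$ linearly in $\cJ^{\le e}$. Hence
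\begin{equation}\label{eq:growth}
\dim\cD^{\le e}/\cJ^{\le e}\le\dim\cD^{\le e}/\cI^{\le e}\le\rho^nH(2ne\delta)=O(e^k).
\end{equation}

\emph{Step 2.} Let $\xi$ be a set of $nd$ variables. Identify the power series ring $K[[\xi]]$ with the $K$-dual of $\cD$ by
\[
\Big\langle\sum a_\gamma\partial^\gamma,\sum t_\gamma\xi^\gamma\Big\rangle=\sum\gamma!\,a_\gamma t_\gamma .
\]
For $P\in\cD$ and $t\in K[[\xi]]$, define $P*t\in\cD$ by $\langle P*t,t'\rangle=\langle P,tt'\rangle$. Let $\ell_\theta=\sum_\gamma(\partial^\gamma L_\theta)\xi^\gamma/\gamma!$. Then $\langle P,\ell_\theta\rangle=P(L_\theta)$, and Leibniz's rule gives
\[
\langle P\circ L_\theta,t\rangle=\langle P,t\ell_\theta\rangle=(P*t)(L_\theta).
\]
The annihilator of $\cJ$ is therefore $A=\{t:\cI*t\subset\cI\}$. Since $(P*t)*t'=P*(tt')$, it is a $K$-algebra containing $1$.

\emph{Step 3.} Let $G_e\subset K[\zeta]_e$ be the space of degree-$e$ symbols of elements of $\cJ^{\le e}$. Let $B_e\subset K[\xi]_e$ be the space of degree-$e$ parts of those $t\in A$ that have no terms of lower degree. Clearly $B_e\subset G_e^\perp$. Conversely, let $b\in G_e^\perp$. The functional $\langle\cdot,b\rangle$ on $\cD^{\le e}$ vanishes on $\cJ^{\le e}$, so it extends to a functional on $\cD$ that vanishes on $\cJ$. The extension is an element of $A$ that begins with $b$. Thus $B_e=G_e^\perp$.

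Every element of $\cJ$ annihilates the constant function $1$. Hence $\cJ^{\le1}=\cF$ and $\dim B_1=r_n$. Let $\mathrm{Sym}^eB_1$ be the span of the products of $e$ elements of $B_1$. Choosing dual bases shows that its annihilator is $G_1K[\zeta]_{e-1}$. Since $A$ is an algebra, $B_e\supset\mathrm{Sym}^eB_1$, and so $G_e\subset G_1K[\zeta]_{e-1}$. Since $\cJ$ is a left ideal, the reverse inclusion also holds.

It follows that any element of $\cJ$ of positive order has the same symbol as an element of $\cD\cF$. Induction on the order gives $\cJ=\cD\cF$. Also $B_e=\mathrm{Sym}^eB_1$, so
\[
\dim\cD^{\le e}/\cJ^{\le e}=\sum_{j\le e}\dim B_j=\binom{e+r_n}{r_n}.
\]
Comparison with (\ref{eq:growth}) gives $r_n\le k$.
\end{IEEEproof}

\begin{IEEEproof}[A.2. Proof of Proposition \ref{prop:sums}]
For $I\subset\{1,\dots,n\}$, let $\pi_I$ retain the components of a one-form along $x_I=(x_i)_{i\in I}$. Let $W_I$ be $W_{|I|}$ written in the variables $x_I$. Permutations of the observations preserve $W_n$. A copy of $\cF_{|I|}$ acting on $x_I$ lies in $\cF_n$, because the likelihood is a product. Hence
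\begin{equation}\label{eq:proj}
\pi_IW_n\subset K_nW_I .
\end{equation}

\emph{Step 1: $\pi_I$ is injective on $W_n$ when $|I|\ge k$.} By symmetry, the dimension $c_j$ of its kernel depends only on $j=|I|$. If $c_j=c_{j+1}$, an element of the kernel of $\pi_I$ has zero component along every further observation, so $c_j=0$. Thus $c_j$ decreases strictly until it vanishes. As $c_0=r_n\le k$, we get $c_k=0$.

By (\ref{eq:proj}), $r_{n+1}\le r_n$ for $n\ge k$. The $k+2$ numbers $r_{m_1},\dots,r_{m_1+k+1}$ lie in $\{0,\dots,k\}$. So $r_m=r_{m-1}=r$ for some $m$ in the stated range, and $m\ge2k+1$.

\emph{Step 2: $\pi_IW_m$ has a basis that depends only on $x_I$.} For $n=m$ and $|I|=m-1$, both sides of (\ref{eq:proj}) have dimension $r$, so they are equal. Therefore, for any $I$ and any $l\notin I$, the space $\pi_IW_m$ is spanned by vectors free of $x_l$. Its reduced echelon basis is unique and can be computed from any spanning set. That basis is thus free of $x_l$ for every $l\notin I$.

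\emph{Step 3: additivity.} Let $I_0=\{1,\dots,k\}$, $y=x_{I_0}$ and $J=\{k+1,\dots,m\}$. Take a basis of $\pi_{I_0}W_m$ that depends only on $y$, and lift it to $W_m$. The lift is unique by Step 1. By Step 2 for $I_0\cup\{j\}$, the component of the $a$th lift along $x_j$, $j\in J$, depends only on $(y,x_j)$. By symmetry it is the same function $\tilde\omega_a(y,x_j)$ for all $j\in J$.

The forms $\sum_{j\in J}\tilde\omega_a(y,x_j)$ are a basis of $\pi_JW_m$. By Step 2, an invertible matrix over $K_m$ relates them to a basis free of $y$. Choose a point $(y^0,x_J^0)$ at which no denominator involved vanishes and this matrix is invertible. Put $\omega_a=\tilde\omega_a(y^0,\cdot)$. Then the forms $\sum_{j\in J}\omega_a(x_j)$ are also a basis of $\pi_JW_m$.

Let $\Omega_a=\sum_{i\le m}\omega_a(x_i)$. Since $|J|\ge k+1$, projection and symmetry show that the $\pi_I\Omega_a$ are a basis of $\pi_IW_m$ whenever $|I|$ is $k$ or $k+1$. Consider the unique element of $W_m$ whose projection to $I_0$ is $\pi_{I_0}\Omega_a$. Taking $I=I_0\cup\{j\}$ shows that its component along $x_j$ is $\omega_a(x_j)$. So this element is $\Omega_a$, and the $\Omega_a$ are a basis of $W_m$.

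\emph{Step 4: closedness.} Choose disjoint $k$-sets $I,I'\subset\{2,\dots,m\}$ and two coordinate fields $\partial_\mu,\partial_\nu$ of $x_1$. The $\pi_I\Omega_a$ are independent, so there is a $v\in\cF_m$ equal to $\partial_\mu$ plus a field along $x_I$. Likewise there is a $v'\in\cF_m$ equal to $\partial_\nu$ plus a field along $x_{I'}$. As $\cJ_m$ is a left ideal, $[v,v']\in\cF_m$. Therefore
\[
0=d\Omega_a(v,v')=d\omega_a(x_1)(\partial_\mu,\partial_\nu).
\]
This proves that the $\omega_a$ are closed, and completes (a).

For (b), note that $\cF_m$ annihilates $\exp(c\sum_ig(x_i))$, and that $P\circ L_\theta\in\cD_m\cF_m$ by Proposition \ref{prop:fields}.
\end{IEEEproof}

\section*{B. Proofs for Section \ref{sec:sums}}

\begin{IEEEproof}[B.1. Proof of Lemma \ref{lem:const}]
Let $\theta_0$ maximize the dimension $q$ of $\{Qp_\theta:Q\in\cQ\}$, and put $Q_0=Q_{\theta_0}$. Since $Q_0\neq0$ and $Q_0p_{\theta_0}=0$, we have $q\le\dim\cQ-1\le M$. Choose $Q_1,\dots,Q_q\in\cQ$ and indices $\mu_1,\dots,\mu_q$ such that
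\[
C(x_1,\dots,x_q)=\det\big[(Q_j^{\mu_i}p_{\theta_0})(x_i)\big]_{i,j=1}^q\not\equiv0,
\]
with $C=1$ if $q=0$. Form the determinant $\Delta$ of Remark \ref{rem:det} from $Q_0,\dots,Q_q$, letting the extra row act on $x_n$ with an arbitrary index $\mu$. By the choice of $q$, $\Delta$ annihilates every $L_\theta$.

Let $T$ be best unbiased and let $y=(x_1,\dots,x_M)$. Since $r_M=0$, Proposition \ref{prop:pde} gives a non-zero analytic $b(y)$ with $b\,\nabla_yT=0$. Let $B\subset\Sp^M$ be a ball on which $bC\ne0$. On $B\times\Sp^{n-M}$, $T$ does not depend on $y$. Because $Q_0p_{\theta_0}=0$, the only terms of $\Delta(L_{\theta_0}T)$ that survive there are those in which $Q_0$ acts on $x_n$. Hence
\[
0=\Delta(L_{\theta_0}T)=\pm\,C\,D(x_n,w(\theta_0))\prod_{i>q}p_{\theta_0}(x_i)\;\frac{\partial T}{\partial x_{n,\mu}} .
\]
The coefficient does not vanish anywhere on $B\times\Sp^{n-M}$, and $\Sp$ is connected. So $T$ does not depend on $x_n$ on this set. Countably many such balls cover almost all $y$, so $T$ is almost everywhere independent of $x_n$. The same argument applies to every observation, and $T$ is constant.
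\end{IEEEproof}

\begin{IEEEproof}[B.2. Proof of Theorem \ref{thm:first}]
We identify one-forms on $\Sp$ with vector-valued functions. Choose $m_1\ge2k$ so that
\begin{equation}\label{eq:m1}
H(m\delta)\le\big(m/(k+1)\big)^{k+1}\quad\text{for all }m>m_1 .
\end{equation}

\emph{Step 1.} Let $m>m_1$ and $\omega\in K_1^d$. For $\gamma\in\{0,\dots,d\}^m$ put
\[
M_\gamma(x;\theta,c)=\prod_{i:\gamma_i\ne0}(\psi_\theta+c\,\omega)_{\gamma_i}(x_i).
\]
Suppose that every $K_m$-linear relation among the $M_\gamma$ that holds for all $\theta$ at $c=0$ holds for all $(\theta,c)$. We claim that $\omega$ lies in the span in (\ref{eq:test}) for every $\theta$.

Multiplying by $\prod_iD(x_i,w(\theta))$ shows that, at $c=0$, the $M_\gamma$ span a $K_m$-space of dimension at most $H(m\delta)$. By hypothesis, the same is true of them as functions of $(\theta,c)$. So all minors of size $H(m\delta)+1$ of the matrices $[M_\gamma(x;\theta_j,c_j)]_{\gamma,j}$ vanish identically in $x$. Consequently, at each fixed $x$ where $\omega$ is defined, the functions $M_\gamma(x;\cdot,\cdot)$ span a real space of dimension at most $H(m\delta)$.

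Suppose that the claim fails at $\theta_0$. By regularity, $\omega$ and the $k$ functions $\partial\psi_\theta/\partial\theta_j$ at $\theta_0$ are independent. We can then choose $k+1$ pairs $(z_j,\mu_j)$ such that the functions $t_j=(\psi_\theta+c\,\omega)_{\mu_j}(z_j)$ are local coordinates near $(\theta_0,0)$. Take a sample $x$ in which each $z_j$ is repeated $q=\lfloor m/(k+1)\rfloor$ times. The $(q+1)^{k+1}$ monomials $\prod_jt_j^{e_j}$, $0\le e_j\le q$, occur among the $M_\gamma$ and are independent. This contradicts (\ref{eq:m1}).

\emph{Step 2: the test (\ref{eq:test}).} An exponential direction $g$ is analytic, and for small $c$ we have $\psi_\theta+c\nabla g=\psi_\eta$ for some $\eta\in\Theta$. The relations in Step 1 are polynomial in $c$, so Step 1 applies to $\omega=\nabla g$ and gives (\ref{eq:test}).

Conversely, suppose that $\omega=\sum_jv_j(\theta)\,\partial\psi_\theta/\partial\theta_j$ for every $\theta$. Fix $x_*\in\Sp$. The function $\log(p_\theta(x)/p_\theta(x_*))$ is a line integral of $\psi_\theta$, so it is smooth in $\theta$. Differentiating it shows that $\omega=\nabla g$ for an analytic $g$ on all of $\Sp$. The coefficients $v_j$ are unique, and they are smooth by Cramer's rule. Along a solution of $d\theta/dc=v(\theta)$ we have $\psi_{\theta(c)}=\psi_{\theta(0)}+c\nabla g$. Hence $p_{\theta(c)}\propto e^{cg}p_{\theta(0)}$, and $g$ is an exponential direction.

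The exponential directions thus form a vector space of dimension at most $k$ modulo constants. Flowing for unit time along a small linear combination of the fields attached to $g_1,\dots,g_r$ verifies the hypothesis of Proposition \ref{prop:tilt}. This proves (a).

\emph{Step 3.} Apply Proposition \ref{prop:sums} with this $m_1$. A relation $\sum a_\gamma M_\gamma=0$ at $c=0$ says that $\sum a_\gamma\prod_{i:\gamma_i\neq0}\partial/\partial x_{i,\gamma_i}$ lies in $\cI_m$. By Proposition \ref{prop:sums}(b) and analyticity, each $\omega_a$ satisfies the hypothesis of Step 1. By Steps 1 and 2, $\omega_a$ is the gradient of an exponential direction. Remark \ref{rem:any} now gives (b) for $n\ge m$.

If $r=0$, there can be no $\omega_a$, so $r_M=0$ for all $M\ge m$. Lemma \ref{lem:const} then shows that best unbiased estimators are constant for $n\ge n_0=\max(m+1,\dim\cQ)$. If $r\ge1$, then $\arctan\sum_ig_1(X_i)$ is non-constant and best unbiased by (a). This proves (c).
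\end{IEEEproof}

\begin{IEEEproof}[B.3. Proof of Theorem \ref{thm:mix}]
Small tilts by $x$ and $x^2$ preserve the family, so the first claim follows from Proposition \ref{prop:tilt}.

Write $p_\theta=\sum_{j\le M}e^{R_j}$ with quadratic $R_j$, and put $E=M(M+1)/2$. Let $\mathcal H$ be the space of operators $\sum_{i=0}^Ma_i(x)\partial^i$ with polynomial coefficients satisfying $\deg a_i\le E-i$. The function $e^{-R_j}\partial^ie^{R_j}$ is a polynomial of degree $i$. The Wronskian of the $e^{R_j}$ is therefore $\chi\, e^{\sum R_j}$ for a polynomial $\chi$. When the variances are distinct, $\chi$ has degree $E-M$, since its leading coefficient is a Vandermonde determinant. In that case, expanding the Wronskian of $p_\theta,e^{R_1},\dots,e^{R_M}$ gives a non-zero operator in $\mathcal H$ that annihilates $p_\theta$. By continuity, the determinant of Remark \ref{rem:det} for the basis $x^a\partial^i$ of $\mathcal H$ annihilates every $L_\theta$.

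Apply Proposition \ref{prop:sums} with $k=2M$ and $m_1=\max(4M,\dim\mathcal H)$. Let $g$ be a primitive of some $\omega_a$ on an interval. By Remark \ref{rem:any}, it suffices to show that $g$ is a polynomial of degree at most two.

The determinant annihilates $\prod_le^{cg(x_l)}p_\theta(x_l)$. After division by $\prod_l e^{cg(x_l)}$, this is a polynomial identity in $c$. Its top coefficient gives $\det[x_l^a\,g'(x_l)^i]=0$. The functions $x^a(g')^i$ are thus dependent, and $g'$ is algebraic.

Now fix $\theta$ with distinct variances. By Remark \ref{rem:det}, some non-zero $Q=\sum a_i\partial^i\in\mathcal H$ annihilates $\sum_je^{g+R_j}$. Each $Q(e^{g+R_j})$ is $e^{g+R_j}$ times an algebraic function. The $e^{R_j}$ are linearly independent over the algebraic functions, because no difference $R_j-R_l$ with $j\neq l$ is constant. So $Q$ annihilates all $M$ functions $e^{g+R_j}$. It therefore has order $M$, and Abel's identity gives
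\begin{equation}\label{eq:abel}
-\frac{a_{M-1}}{a_M}=Mg'+\sum_jR_j'+\frac{\chi'}{\chi}.
\end{equation}
In particular, $g'$ is rational.

We can choose $\theta$ so that $\chi$ has $E-M$ distinct complex zeros, none of which is a pole of $g'$. Indeed, if each $R_j$ is replaced by $tR_j$, then $t^{M-E}\chi\to\prod_{j<l}(R_l'-R_j')$ as $t\to\infty$. This limit has simple zeros for generic means, and a common shift of the means moves the zeros off the poles. The right side of (\ref{eq:abel}) then has a pole at every zero of $\chi$. As $\deg a_M\le E-M$, $a_M$ is a constant multiple of $\chi$. So the left side has no other poles and is $O(|x|)$ at infinity. Hence $g'$ is a polynomial of degree at most one.
\end{IEEEproof}

\section*{C. Proofs for Section \ref{sec:power}}

\begin{IEEEproof}[C.1. Proof of Theorem \ref{thm:cont}]
(a) Let $\mathcal A$ be the span of the brackets $D_\theta=h+w(\theta)^\top f$. The family is $s$-holonomic of first order, and
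\[
\cQ=\{a\nabla-\beta\,(\nabla a):a\in\mathcal A\},\qquad\dim\cQ\le s+1 .
\]
Apply Proposition \ref{prop:sums} with $m_1=2s$, so that $2s+1\le m\le3s+1$. Suppose that $r_m\ge1$, and let $g$ be a primitive of $\omega_1$ on a ball $B$.

Put $u=e^{\beta g}p_\theta$. Remark \ref{rem:det}, applied to a basis of $\cQ$, gives a non-zero $a\in\mathcal A$ with $a\nabla u=\beta u\nabla a$ on $B$. This says that $a\,u^{-1/\beta}$ is constant on $B$, and the constant is non-zero because $a$ is analytic. So $e^gD_\theta\in\mathcal A|_B$ for every $\theta$. Multiplication by $e^g$ therefore maps the finite-dimensional space $\mathcal A|_B$ to itself. By the Cayley-Hamilton theorem, and since $D_\theta>0$, $e^g$ takes finitely many values. Thus $g$ is constant, contradicting $\omega_1\ne0$. Hence $r_m=0$, and Lemma \ref{lem:const} applies with $M=m$.

(b) Let $\varphi=(h,f_1,\dots,f_s)^\top$ and label $s+1$ of the observations $x_0,\dots,x_s$. Let $\partial_i$ be a coordinate derivative in $x_i$, and let a prime on a function evaluated at $x_i$ denote the same derivative. The determinant of the operators $\varphi_j\nabla-\beta(\nabla\varphi_j)$ annihilates every $L_\theta$. Conjugate it by $L_\theta$ and multiply its $i$th row by $D_\theta(x_i)$. By Proposition \ref{prop:pde}, a best unbiased $T$ is annihilated by
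\[
P_D=\det\Big[D(x_i)\varphi(x_i)\,\partial_i+\beta\big(D'(x_i)\varphi(x_i)-D(x_i)\varphi'(x_i)\big)\Big]_{i=0}^s
\]
for $D=D_\theta$.

Write $D=a^\top\varphi$. Then $P_D$ is a homogeneous polynomial in $a$, and $P_DT=0$ for $a$ in an open cone. So the operator multiplying each monomial in $a$ annihilates $T$. We may therefore put all coefficients to the left of the derivatives and substitute analytic functions of the sample for $a$. Substitute
\[
D_*(\cdot)=\det\big(\varphi(\cdot),\varphi(x_1),\dots,\varphi(x_s)\big).
\]
For $i\ge1$ we have $D_*(x_i)=0$, and the $i$th row becomes $\beta D_*'(x_i)\varphi(x_i)$. The two terms of row $0$ that do not contain $\partial_0$ then cancel. We obtain
\begin{equation}\label{eq:residue}
D_*(x_0)^2\prod_{i=1}^sD_*'(x_i)\;\partial_0T=0 .
\end{equation}

The function $\nabla D_*(x_1)$ is not identically zero. Indeed, $\varphi/D_\theta$ is not constant, so some partial derivative $\varphi'(x_1)$ is independent of $\varphi(x_1)$ at some $x_1$. The values of $\varphi$ span $\R^{s+1}$, so suitable $\varphi(x_2),\dots,\varphi(x_s)$ complete these two vectors to a basis.

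Now let $n\ge s+2$. For $(x_1,\dots,x_{s+1})$ in an open set of full measure, the $\varphi(x_i)$ form a basis, and the gradients $\nabla D_*(x_i)$ are non-zero for every choice of $s$ of these points. For every $x_0\in\Sp$ we have $\varphi(x_0)\ne0$, so $D_*(x_0)\ne0$ for at least one choice. By (\ref{eq:residue}), $T$ is almost everywhere independent of $x_0$. Since any observation can serve as $x_0$, $T$ is constant.
\end{IEEEproof}

\begin{IEEEproof}[C.2. Proof of Theorem \ref{thm:disc}]
(a) Fix $\theta_0$ and put $t=f/(h+\theta_0^\top f)$. Then $p_\theta/p_{\theta_0}$ is proportional to $[1+(\theta-\theta_0)^\top t]^\beta$. This bracket is positive for all $\theta$ near $\theta_0$, so $t$ is bounded. Hence $t$ extends to a continuous function on the closure of the directions $\varphi/|\varphi|$, and $t(\Sp)$ has countable compact closure by (C). By (G), $t$ is injective. Choose $v\in\R^s$ such that $\eta=-v^\top t$ is injective on $\Sp$. The closure $\Lambda$ of $\eta(\Sp)$ is countable and compact.

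Let $U$ be a symmetric unbiased estimator of zero, and let $\nu=UL_{\theta_0}$, which is summable. Taking $\theta=\theta_0+v/z$ gives
\[
\Phi(z)\coloneqq\sum_{x\in\Sp^n}\nu(x)\prod_{i=1}^n(z-\eta(x_i))^\beta=0\quad\text{for all large real }z .
\]
Choose real cut points $a_1,\dots,a_q\notin\Lambda$. For $j\in\{0,\dots,n\}^q$, let $C_j$ be the set of samples in which exactly $j_l$ of the values $\eta(x_i)$ exceed $a_l$, for each $l$. Let $\Phi_j$ be the part of the sum taken over $C_j$.

Let $z_0$ be large. The circle with diameter $[a_l,z_0]$ stays at a positive distance from $\Lambda$. So $\Phi_j$ can be continued analytically around it term by term, and it returns multiplied by $e^{2\pi i\beta j_l}$. Going around the $l$th circle $b_l$ times yields
\[
\sum_je^{2\pi i\beta\,b^\top j}\,\Phi_j(z)=0\qquad\text{for all }b\in\mathbb Z^q\text{ and }z\text{ near }z_0 .
\]
By the hypothesis on $\beta$, different $j$ give different characters of $\mathbb Z^q$. Distinct characters are linearly independent, so every $\Phi_j$ vanishes for large real $z$. Dividing by $z^{n\beta}$ and letting $z\to\infty$ gives $\nu(C_j)=0$.

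Let the set of cut points increase to a dense subset of $\R$. The cell containing a given sample decreases to the set of permutations of that sample. Since $\nu$ is summable and symmetric, $\nu=0$. This proves completeness. Sufficiency is clear, and the Lehmann-Scheff\'e theorem gives the rest.

(b) Choose $s+2$ points $x_0,\dots,x_{s+1}$ on which $g$ is not constant. By (G), there is a relation $\sum_ic_i\varphi(x_i)=0$, unique up to scale, and all $c_i$ are non-zero. The cone $\Gamma=\{(\lambda p_\theta(x_i))_i:\lambda>0,\ \theta\in\Theta\}$ is an open piece of the hypersurface
\[
\Big\{y\in(0,\infty)^{s+2}:\ \sum_ic_iy_i^{1/\beta}=0\Big\},
\]
parameterized by $y_i=(a^\top\varphi(x_i))^\beta$ with $a$ in an open subset of $\R^{s+1}$.

Since $\beta$ is rational, the $s+2$ coordinates $y_i$ are algebraic functions of $s+1$ variables. So a non-zero polynomial $R$ vanishes on $\Gamma$. Take $R$ of least degree $e$. As $\Gamma$ is a cone, we may take $R$ homogeneous. By minimality, $\nabla R\ne0$ on a non-empty open piece $\Gamma'$ of $\Gamma$.

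Replace each monomial $y_{i_1}\cdots y_{i_e}$ of $R$ by the indicator of $\{X_1=x_{i_1},\dots,X_e=x_{i_e}\}$. This gives a bounded unbiased estimator $U$ of zero. For $n\ge e$ and $y_i=p_\theta(x_i)$,
\[
n\,\E_\theta[U\bar g]=\sum_ig(x_i)\,y_i\,\partial_iR(y).
\]
If $\bar g$ were best unbiased, the right side would vanish on $\Gamma$. On $\Gamma'$, the gradient of $R$ is a non-zero multiple of the normal vector $(c_iy_i^{1/\beta-1})_i$. We would get $\sum_ic_ig(x_i)\,a^\top\varphi(x_i)=0$ for $a$ in an open set, and so $\sum_ic_ig(x_i)\varphi(x_i)=0$. By the uniqueness of the relation, $g$ would be constant on the $x_i$. This is a contradiction.
\end{IEEEproof}

\end{document}
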